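\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{bm,amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title[Detecting Non-Exchangeability with Few Permutations]{Detecting Non-Exchangeability in Dimension \textit{d}\\ with Few Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-exchangeability of a $d$-copula is its largest supremum distance from one of its $d!$ permuted versions. We ask by which factor it can be underestimated if only $m\ge2$ fixed permutations are inspected. For the best choice of these, and for copulas with non-exchangeability at least $\eps$, where $\exp(-d^{1/4})\le\eps\le1/4$, the worst factor is of exact order $1+\log(d/\eps)/\log m$. For fixed $\eps\le1/4$, two permutations therefore suffice up to a factor of order $\log d$. Most pairs achieve this when $d$ is large, whereas the usual pair of generators loses a factor of order $d^2$. For fixed $\eps\le1/20$, any fixed factor above $2$ is achieved by $O(d\log d)$ permutations, and any fixed factor below $2$ requires exponentially many.
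\end{abstract}
\maketitle

\section{Introduction}
A $d$-copula $C$ is the distribution function of a random vector $\bm U$ whose $d$ components are uniform on $[0,1]$. Many standard models, among them all Archimedean copulas, are \emph{exchangeable}. This means that $C(\bm u)=C(\bm u_\pi)$ for all $\bm u\in[0,1]^d$ and $\pi\in S_d$, where $\bm u_\pi:=(u_{\pi(1)},\dots,u_{\pi(d)})^\top$. Before such a model is used, one wants to know how badly this identity fails. There are $d!$ permutations, and only a few of them can be inspected.

\begin{definition}
For a $d$-copula $C$, a permutation $\pi$ and a nonempty set $G\subseteq S_d$ let
\[
|\pi|_C:=\sup_{\bm u\in[0,1]^d}|C(\bm u)-C(\bm u_\pi)|,\qquad
\delta_G(C):=\max_{\pi\in G}|\pi|_C .
\]
We call $\delta(C):=\delta_{S_d}(C)$ the \emph{non-exchangeability} of $C$.
\end{definition}

For $d=2$ the largest value of $\delta$ is $1/3$, by \citet{KM} and \citet{Nelsen}. With statistical tests in mind, \citet{HS14} showed that in general it is $\frac{d-1}{d+1}$, and proposed $\frac{d+1}{d-1}\delta(C)$ as a measure of non-exchangeability. Later, \citet{HS17} extended the bivariate tests of \citet{GNQ} to dimension $d$, using a generating set $G$ in place of $S_d$. Such a reduction is correct for exact symmetry, since $\delta_G(C)=0$ implies $\delta(C)=0$. From data, however, one learns at best that $\delta_G(C)$ is small. What this says about $\delta(C)$ is described by the following quantity.

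\begin{definition}
The \emph{loss} of $G$ at level $\eps$, and the optimal loss with $m$ permutations, are
\[
\kappa(G,\eps):=\sup\Bigl\{\frac{\delta(C)}{\delta_G(C)}: C\text{ a $d$-copula},\ \delta(C)\ge\eps\Bigr\},\qquad
\kappa_d(m,\eps):=\min_{|G|\le m}\kappa(G,\eps).
\]
A quotient with denominator $0$ is read as $\infty$.
\end{definition}

Since $(\bm u_\pi)_\sigma=\bm u_{\pi\sigma}$, we have
\begin{equation}\label{eq:length}
|\pi\sigma|_C\le|\pi|_C+|\sigma|_C,\qquad |\pi^{-1}|_C=|\pi|_C .
\end{equation}
\citet{HS14} apply this to products of transpositions. In general it bounds the loss by the \emph{diameter} of $G$, the least $r$ such that every permutation is a product of at most $r$ elements of $G\cup G^{-1}$. Counting words shows that the diameter of a set of bounded size is at least of order $d\log d$, and \citet{BKL} attain this order.

Note that one set $G$ has to serve all copulas. For a single copula given in advance, \eqref{eq:length} implies that at least half of all permutations satisfy $|\pi|_C\ge\delta(C)/2$; see \citet{CB} for tests based on random group elements. For distances in $L^2([0,1]^d)$, the expanders of \citet{Kassabov} provide sets of bounded size and bounded loss. We will see that no such sets exist for the supremum distance. On the other hand, the optimal loss is far smaller than any diameter. The aim of this paper is to determine its order.

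\section{Main Result}
Throughout, $c$ and $K$ denote positive absolute constants which may change from line to line, and $[d]:=\{1,\dots,d\}$.

\begin{theorem}\label{thm:main}
Let $d\ge4$, $m\ge2$ and $\exp(-d^{1/4})\le\eps\le\frac14$. Then
\begin{equation}\label{eq:main}
c\Bigl(1+\frac{\log(d/\eps)}{\log m}\Bigr)\le\kappa_d(m,\eps)\le K\Bigl(1+\frac{\log(d/\eps)}{\log m}\Bigr).
\end{equation}
For given $d$ and $m$, a single generating set of $S_d$ with at most $m$ elements satisfies the upper bound for all these $\eps$.
\end{theorem}

\noindent{\bf Remarks:}

\noindent i) Fix $\eps$. Then two permutations achieve a loss of order $\log d$, and no bounded number of permutations achieves a smaller order. A bounded loss is possible exactly when $m$ is at least a positive power of $d$. In Section~\ref{sec:add} we show that the usual generating sets lose a factor of order $d$ or $d^2$.

\smallskip\noindent ii) The proof of the upper bound uses neither the uniform margins nor the shape of orthants. It applies to any distribution on $\R^d$ and to the supremum distance over any permutation invariant family of measurable product sets, such as upper orthants or boxes.

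\smallskip\noindent iii) The sets in the upper bound are found by a random choice, and the constant $K$ from the proof is very large. We do not determine the optimal loss for $\eps<\exp(-d^{1/4})$.

\medskip
The case $m=2$ has the following consequence for testing. If $C$ is known up to an error $\xi$, then two comparisons detect every non-exchangeability that exceeds $\xi$ by a logarithmic factor.

\begin{corollary}
For each $d\ge4$ there is a set $G$ of two permutations with the following property. Let $\exp(-d^{1/4})\le\xi\le\frac14$, let $C$ be a $d$-copula and let $\hat C$ be any function with $\sup|\hat C-C|\le\xi$. Then $\delta_G(\hat C)\le2\xi$ if $C$ is exchangeable, and $\delta_G(\hat C)>2\xi$ if $\delta(C)\ge K\xi\log(d/\xi)$.
\end{corollary}
\begin{proof}
We have $|\delta_G(\hat C)-\delta_G(C)|\le2\xi$, which settles the first case. In the second case, Theorem~\ref{thm:main} with $\eps=\xi$ gives $\delta_G(C)>4\xi$ if $K$ is large enough.
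\end{proof}

\section{Proof of the main result}
We begin with the upper bound. Short words in $G$ reach only a tiny part of $S_d$. The idea is to arrange that no copula can tell an average over short words from an average over a large subgroup. Boundedly many such subgroups then cover $S_d$ by products.

A \emph{board} is a set $F\subseteq[d]^2$. Put $\varphi_F(\pi):=1$ if $(i,\pi(i))\notin F$ for all $i$, and $\varphi_F(\pi):=0$ otherwise. With $F(\bm x,\bm u):=\{(i,j):x_i>u_j\}$ we have
\begin{equation}\label{eq:board}
C(\bm u_\pi)=\E\,\varphi_{F(\bm U,\bm u)}(\pi).
\end{equation}
We write $\avg$ for the arithmetic mean over a finite index set.

\begin{lemma}\label{lem:avg}
Let $H$ be a subgroup of $S_d$ and $(w_a)$ a finite family of permutations. Suppose that
\[
\Bigl|\avg_a\varphi_F(w_a)-\avg_{h\in H}\varphi_F(h)\Bigr|\le\xi
\]
for all boards $F=F(\bm x,\bm u)$. Then $|h|_C\le2\max_a|w_a|_C+2\xi$ for all $h\in H$ and all $d$-copulas $C$.
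\end{lemma}
\begin{proof}
Let $C^H(\bm u):=\avg_{h\in H}C(\bm u_h)$. By \eqref{eq:board}, this differs from $\avg_aC(\bm u_{w_a})$ by at most $\xi$. Hence $\sup|C-C^H|\le\max_a|w_a|_C+\xi$. The claim follows because $C^H(\bm u_h)=C^H(\bm u)$ for $h\in H$.
\end{proof}

The next lemma estimates averages over words in random letters. It rests on the fact that a letter which is independent of all others makes a word uniform, a device familiar from \citet{BS}.

\begin{lemma}\label{lem:moment}
Let $\sim$ be a reflexive symmetric relation on a finite set $A$, each element being related to at most $\theta|A|$ elements. Let $(h_a)_{a\in A}$ be random elements of a finite group $\Gamma$. Assume that each $h_a$ is uniform and independent of the family $(h_b)_{b\not\sim a}$. For $\varphi:\Gamma\to[0,1]$ and $L\ge1$ put
\[
X:=\avg_{\bm a\in A^L}\varphi(h_{a_1}\cdots h_{a_L})-\avg_{h\in\Gamma}\varphi(h).
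\]
Then $\E X^p\le(epL\theta)^{pL/2}$ for every even $p\ge2$.
\end{lemma}
\begin{proof}
Let $\varphi^\circ:=\varphi-\avg_\Gamma\varphi$, so that $|\varphi^\circ|\le1$. Give the $N:=pL$ positions $(j,l)\in[p]\times[L]$ independent uniform labels $a_{jl}\in A$, independent also of $(h_a)$. Then
\[
\E X^p=\E\prod_{j=1}^p\varphi^\circ(h_{a_{j1}}\cdots h_{a_{jL}}).
\]
Join two positions by an edge if their labels are related, and condition on the labels. If $(j,l)$ is isolated, then the $j$-th word is uniform given the letters in all other positions. In this case the conditional expectation is $0$. So $\E X^p$ is at most the probability that no position is isolated.

A graph on $N$ vertices without isolated vertices has at most $N/2$ components, and thus contains a forest with $N/2$ edges. A given forest of this size is present with probability at most $\theta^{N/2}$, as one sees by removing leaves one at a time. The number of such forests is at most $\binom{N(N-1)/2}{N/2}\le(eN)^{N/2}$.
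\end{proof}

For $Y\subseteq[d]$ let $\Sym(Y)$ be the group of permutations fixing all points outside $Y$. In the next two lemmas $q\ge17$ is odd, $n:=q^{59}$, and $Y$ has $q^{60}$ elements. The exponent is chosen only to leave enough room. Identify $Y$ with $\Z_n\times[q]$ and call the sets $\{z\}\times[q]$ \emph{blocks}. Let $H\cong(S_q)^n$ consist of the elements of $\Sym(Y)$ which map every block onto itself. Define $\tau,\sigma\in\Sym(Y)$ by
\[
\tau(z,y):=(z+1,y),\qquad\sigma(z,y):=(2z,y).
\]
We show that words in the shifts of one element can stand in for all of $H$.

\begin{lemma}\label{lem:block}
There is $g\in H$ such that the permutations $h_a:=\tau^{-a}g\tau^a$ satisfy
\[
\Bigl|\avg_{\bm a\in\Z_n^L}\varphi_F(h_{a_1}\cdots h_{a_L})-\avg_{h\in H}\varphi_F(h)\Bigr|\le2q^{-L}
\]
for all boards $F$ and all integers $1\le L\le q^{15}$.
\end{lemma}
\begin{proof}
All permutations occurring here lie in $H$. If $F$ contains a pair $(i,i)$ with $i\notin Y$, both averages are $0$. Otherwise only pairs with both entries in the same block matter, so we may assume that $F$ consists of such pairs. Call a block \emph{active} if it contains the entries of a pair in $F$. For given $L$ put $s:=q^2L$ and $p:=2q^4$.

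Choose the components $g_z\in S_q$, $z\in\Z_n$, independently and uniformly. On block $z$ the permutation $h_a$ acts as $g_{z+a}$. Suppose first that the set $Z\subseteq\Z_n$ of active blocks has between $1$ and $s$ elements. Apply Lemma~\ref{lem:moment} to the restrictions of the $h_a$ to these blocks, with $\Gamma=(S_q)^Z$ and with $a\sim b$ if $Z+a$ meets $Z+b$. We can take $\theta=s^2/n$, and then
\[
epL\theta=2eq^8L^3q^{-59}\le2eq^{-6}\le q^{-4}.
\]
Thus the difference $X$ of the two averages satisfies $\E X^p\le q^{-2pL}$. By Markov's inequality, $|X|>q^{-L}$ has probability at most $q^{-pL}$.

Since $n\le2^{q^2}$, the number of boards with at most $s$ active blocks is at most $(n2^{q^2})^s\le2^{pL}$. Moreover $\sum_{L\ge1}(2/q)^{pL}<1$. Hence some $g$ gives $|X|\le q^{-L}$ for all $L\le q^{15}$ and all boards with at most $q^2L$ active blocks.

Now let $F$ have more than $s$ active blocks. Keep $s$ of them to obtain $F'\subseteq F$, so that $0\le\varphi_F\le\varphi_{F'}$. A uniform element of $H$ avoids $F'$ on each active block with probability at most $1-1/q$, independently between blocks. Therefore
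\[
\avg_{h\in H}\varphi_{F'}(h)\le(1-1/q)^s\le e^{-qL}\le q^{-L}.
\]
By the estimate for $F'$, both averages of $\varphi_F$ lie in $[0,2q^{-L}]$.
\end{proof}

Discarding constraints once their joint probability is negligible is a standard step in work on combinatorial rectangles, see \citet{EGLNV}. Here it leaves so few boards that the randomness in one permutation suffices for all of them.

Next we pass from $H$ to $\Sym(Y)$ by the classical routing argument for switching networks, see \citet{Benes}. Identify $\Z_n$ with $[q]^{59}$ in any way, so that $Y=[q]^{60}$. Let $\rho\in\Sym(Y)$ rotate the $60$ coordinates cyclically.

\begin{lemma}\label{lem:route}
Every element of $\Sym(Y)$ is a product of at most $K$ elements of $H\cup\{\rho,\rho^{-1}\}$.
\end{lemma}
\begin{proof}
Consider a permutation of a product $A\times B$. For each assignment $(a,b)\mapsto(a',b')$ draw an edge from $b$ in one copy of $B$ to $b'$ in another. This bipartite multigraph is $|A|$-regular. By K\H{o}nig's theorem its edges can be coloured with the elements of $A$ so that each colour occurs once at each vertex. If $x$ is the colour of the edge, use the route
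\[
(a,b)\mapsto(x,b)\mapsto(x,b')\mapsto(a',b').
\]
This writes the permutation as a product of three. The outer two change only the first coordinate, and the middle one is a family of permutations of $B$. By induction, a permutation of $[q]^{60}$ is a product of $119$ permutations, each of which changes only one coordinate. Each of these lies in $\rho^iH\rho^{-i}$ for some $0\le i<60$.
\end{proof}

To get down to two generators we adapt the commutator construction of \citet{NN}. In the next lemma $[d]$ is identified with $\Z_d$.

\begin{lemma}\label{lem:two}
There is an absolute constant $R$ with the following property. Let $D\ge5$, $RD\le d\le2RD$, $Y=\{0,\dots,D-1\}$ and $y_1,\dots,y_6\in\Sym(Y)$. Then there are $\alpha,\beta\in S_d$ such that
\begin{enumerate}
\item[(a)] each $y_i$ is a product of at most $K$ elements of $\{\alpha^{\pm1},\beta^{\pm1}\}$;
\item[(b)] each $\pi\in S_d$ is a product of at most $K$ elements of $\Sym(Y)\cup\{\alpha^{\pm1}\}$.
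\end{enumerate}
\end{lemma}
\begin{proof}
We count the identity as an involution. Fix a transposition $x_0\in\Sym(Y)$. Every permutation of $Y$ is a product of two involutions, and an odd involution is an even involution times a transposition. As $D\ge5$, every transposition of $Y$ equals $vx_0v$ for an even involution $v$ of $Y$. So each $y_i$ is a word of length at most $8$ in $x_0$ and four even involutions.

A product of two disjoint transpositions is a commutator of two $3$-cycles on the same four points. Hence an even involution is a commutator of two permutations whose cubes are the identity. We obtain $x_1,\dots,x_{48}\in\Sym(Y)$ with $x_l^3=\id$, such that each of $y_1,\dots,y_6$ is a word of length at most $8$ in $x_0$ and the commutators $[x_i,x_j]$, $i\ne j$.

Let $R:=2^{51}$, $w:=\lfloor D/2\rfloor$ and $\alpha(x):=x+w$. The sets $Y_j:=\alpha^{3j}(Y)$, $|j|\le2^{48}$, are pairwise disjoint. Put
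\[
\beta:=\prod_{l=0}^{48}\alpha^{3\cdot2^l}x_l\,\alpha^{-3\cdot2^l},\qquad
\beta_i:=\alpha^{-3\cdot2^i}\beta\,\alpha^{3\cdot2^i}\quad(0\le i\le48).
\]
Then $\beta_i$ acts as a copy of $x_l$ on $Y_{2^l-2^i}$ and fixes all other points. In particular $\beta_0^3=x_0$. For $i\ne j$, the equation $2^l-2^i=2^{l'}-2^j$ forces $l=i$ and $l'=j$. So $Y_0=Y$ is the only one of these sets on which both $\beta_i$ and $\beta_j$ can move points. It follows that $[\beta_i,\beta_j]=[x_i,x_j]$, which proves (a).

For (b), we note that
\begin{equation}\label{eq:glue}
\Sym(A\cup B)=\Sym(A)\Sym(B)\Sym(A)\qquad\text{if }|B\setminus A|\le|A\cap B|.
\end{equation}
Indeed, for $\pi\in\Sym(A\cup B)$ let $P:=\pi^{-1}(B\setminus A)$. Some $\pi_1\in\Sym(A)$ maps $P\cap A$ into $A\cap B$, and thus $P$ into $B$. Some $\pi_2\in\Sym(B)$ then makes $\pi_2\pi_1$ agree with $\pi$ on $P$. Hence $\pi(\pi_2\pi_1)^{-1}\in\Sym(A)$.

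Apply \eqref{eq:glue} successively to $A=Y\cup\dots\cup\alpha^j(Y)$ and $B=\alpha^{j+1}(Y)$. This is allowed because $|B\setminus A|\le w\le D-w\le|A\cap B|$. After at most $6R$ steps the union is $\Z_d$. Since $\Sym(\alpha^j(Y))=\alpha^j\Sym(Y)\alpha^{-j}$, we get (b).
\end{proof}

The lower bound needs two constructions, one for the term $\log d$ and one for the term $\log(1/\eps)$.

\begin{lemma}\label{lem:low1}
Let $|G|\le m$, and let $r\ge1$ be an integer with $4(2m+1)^r\le d$. Then some $d$-copula satisfies $\delta(C)\ge\frac14$ and $\delta_G(C)\le\frac1r$.
\end{lemma}
\begin{proof}
For nonempty $A\subseteq[d]$ let
\[
C_A(\bm u):=\Bigl(\min_{i\in A}u_i\Bigr)\prod_{i\notin A}u_i .
\]
These copulas increase with $A$, and $C_A(\bm u_\pi)=C_{\pi(A)}(\bm u)$. Let $A_0:=\{1,2\}$, and let $A_{j+1}$ be the union of $A_j$ and its images under $G\cup G^{-1}$. Put $C:=\frac1r\sum_{j=1}^rC_{A_j}$. For $\pi\in G$ we have $A_{j-1}\subseteq\pi(A_j)\subseteq A_{j+1}$. Summing over $j$ gives
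\[
\frac{C_{A_0}(\bm u)-C_{A_r}(\bm u)}r\le C(\bm u_\pi)-C(\bm u)\le\frac{C_{A_{r+1}}(\bm u)-C_{A_1}(\bm u)}r ,
\]
so $\delta_G(C)\le1/r$. As $|A_r|\le2(2m+1)^r\le d/2$, at least two indices lie outside $A_r$. Consider points with two coordinates $\frac12$ and all others $1$. There $C$ equals $\frac12$ if the two indices form $A_0$, and $\frac14$ if both lie outside $A_r$.
\end{proof}

\begin{lemma}\label{lem:low2}
Let $|G|\le m$, $2\le s<d$ and $0<\eps\le(2d^2)^{-s}$. Then
\[
\kappa(G,\eps)\ge\frac{\log\binom ds}{\log(2m+1)} .
\]
\end{lemma}
\begin{proof}
Put $N:=\binom ds$ and $r:=\lceil\log N/\log(2m+1)\rceil$. Form a graph on the $s$-subsets of $[d]$ by joining $T$ to $\pi(T)$ for $\pi\in G$, and fix a vertex $T_0$. At most $(2m+1)^{r-1}<N$ vertices are within distance $r-1$ of $T_0$. So $f(T):=\min\{1,\operatorname{dist}(T,T_0)/r\}$ takes the values $0$ and $1$, and it changes by at most $1/r$ along an edge.

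Let $\lambda(u):=\max\{0,\min\{u,\frac1d-u\}\}$ and define
\[
\psi_T(\bm u):=\prod_{i\in T}\lambda(u_i)\prod_{i\notin T}u_i,\qquad
C(\bm u):=\prod_{i=1}^du_i+\frac1N\sum_{|T|=s}f(T)\psi_T(\bm u).
\]
Then $C$ has the density $1+\frac1N\sum_Tf(T)\prod_{i\in T}\lambda'(u_i)\ge0$. Its margins are uniform because $s\ge2$ and $\lambda(1)=0$.

Suppose that exactly $k$ coordinates of $\bm u$ are below $1/d$. If $k<s$, all $\psi_T(\bm u)$ vanish. Otherwise at most $\binom ks\le d^{k-s}$ of them are nonzero, and each is at most $(2d)^{-s}d^{-(k-s)}$. Thus $\sum_T\psi_T\le(2d)^{-s}$. Together with $\psi_T(\bm u_\pi)=\psi_{\pi(T)}(\bm u)$, this yields
\[
\delta_G(C)\le\frac{(2d)^{-s}}{Nr}.
\]
At the point with coordinates $\frac1{2d}$ on $T$ and $1$ elsewhere, $C$ equals $(2d)^{-s}(1+f(T)/N)$. Hence $\delta(C)\ge(2d)^{-s}/N\ge\eps$, and $\kappa(G,\eps)\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
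\emph{Lower bound.} Let $|G|\le m$. Lemma~\ref{lem:low1} and the trivial bound $\kappa\ge1$ give
\[
\kappa(G,\eps)\ge\max\Bigl\{1,\frac14\Bigl\lfloor\frac{\log(d/4)}{\log(2m+1)}\Bigr\rfloor\Bigr\}\ge c\Bigl(1+\frac{\log d}{\log m}\Bigr).
\]
Put $s:=\lfloor\log(1/\eps)/\log(2d^2)\rfloor$. If $s<2$, then $\log(1/\eps)\le6\log d$ and we are done. Otherwise $2\le s\le\sqrt d$, so that
\[
\log\binom ds\ge\frac s2\log d\ge\frac1{12}\log\frac1\eps ,
\]
and Lemma~\ref{lem:low2} supplies the missing term.

\smallskip
\emph{Upper bound for $m\le d^{20}$.} For bounded $d$ any generating pair will do, by \eqref{eq:length}. So let $d$ exceed a large absolute constant, and let $q$ be the largest odd number with $Rq^{60}\le d$. Then $q\ge17$ and $d\le2Rq^{60}$. Apply Lemma~\ref{lem:two} with $D=q^{60}$ to the permutations $g,\tau,\sigma,\rho$ and two generators of $\Sym(Y)$. The resulting $\alpha,\beta$ generate $S_d$.

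If $m\le3$, put $b:=1$ and $G:=\{\alpha,\beta\}$. If $m\ge4$, let $b$ be the largest integer with $2^b\le m-2$ and put
\[
G:=\{\alpha,\beta,\sigma^b\}\cup\{\tau^j:1\le j<2^b\}.
\]
In both cases $|G|\le m$ and $b\ge c\log m$.

Let $C$ be a $d$-copula and $\eta:=\delta_G(C)$. By Lemma~\ref{lem:two}(a) and \eqref{eq:length}, each of $g$, $\rho$, $\sigma^b$ and $\tau^j$, $0\le j<2^b$, satisfies $|\cdot|_C\le K\eta$. Expand $a\in\{0,\dots,n-1\}$ in base $2^b$ and use
\[
\tau^{j+2^bx}=\tau^j\sigma^b\tau^x\sigma^{-b}
\]
once for each digit. There are at most $1+\log n/\log2^b\le K\log d/\log m$ digits. Therefore
\[
|h_a|_C\le|g|_C+2|\tau^a|_C\le K\eta\,\frac{\log d}{\log m}\qquad(a\in\Z_n).
\]
For $1\le L\le q^{15}$, Lemmas~\ref{lem:avg} and \ref{lem:block} now give
\[
|h|_C\le KL\eta\,\frac{\log d}{\log m}+4q^{-L}\qquad(h\in H).
\]
By Lemma~\ref{lem:route} and Lemma~\ref{lem:two}(b), there is an absolute constant $K_1$ with
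\begin{equation}\label{eq:almost}
\delta(C)\le K_1\Bigl(L\eta\,\frac{\log d}{\log m}+q^{-L}\Bigr).
\end{equation}
Let $L$ be the least positive integer with $K_1q^{-L}\le\eps/2$. Then $L\le K\log(d/\eps)/\log d$. Since $\log(1/\eps)\le d^{1/4}\le(2R)^{1/4}q^{15}$ and $d$ is large, we have $L\le q^{15}$. If $\delta(C)\ge\eps$, the last term of \eqref{eq:almost} can be absorbed on the left. This gives $\delta(C)\le K\eta\log(d/\eps)/\log m$.

\smallskip
\emph{Upper bound for $m>d^{20}$.} Let $M:=m-2\ge d^{18}$, and choose $h_1,\dots,h_M$ independently and uniformly from $S_d$. Apply Lemma~\ref{lem:moment} with $\Gamma=S_d$, $\varphi=\varphi_F$, $\theta=1/M$ and $p=2d^2$, the relation being equality. For $L\le d$ we have $epL\theta\le M^{-2/3}$, so $\E X^p\le M^{-pL/3}$. Thus $|X|>M^{-L/6}$ has probability at most $M^{-pL/6}\le8^{-pL}$. There are $2^{d^2}$ boards, so some choice gives $|X|\le M^{-L/6}$ for all boards and all $L\le d$.

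Let $G$ consist of these permutations and two generators of $S_d$. Lemma~\ref{lem:avg} with $H=S_d$ yields
\[
\delta(C)\le2L\,\delta_G(C)+2M^{-L/6}\qquad(1\le L\le d).
\]
The choice $L=\lceil6\log(4/\eps)/\log M\rceil$ is admissible and gives $\kappa(G,\eps)\le4L$. In neither case does $G$ depend on $\eps$.
\end{proof}

\section{Additional Results}\label{sec:add}
We first compare Theorem~\ref{thm:main} with the usual generating sets. For these the bound by the diameter has the right order, even among copulas that are close to maximally non-exchangeable.

\begin{theorem}\label{thm:usual}
Fix $\eps\in(0,1)$ and let $d\to\infty$. Up to constants depending on $\eps$, the loss $\kappa(G,\eps)$ is of exact order
\begin{enumerate}
\item[(a)] $d^2$ for $G=\{(1\,2),(1\,2\cdots d)\}$ and for $G=\{(i\ i{+}1):1\le i<d\}$;
\item[(b)] $d$ for $G=\{(1\,i):1<i\le d\}$ and for the set of all transpositions.
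\end{enumerate}
\end{theorem}
\begin{proof}
Bubble sort needs at most $d$ passes, each of which is a word of length $O(d)$ in either set of (a). Also, every permutation is a product of at most $d-1$ transpositions, and $(i\,j)=(1\,i)(1\,j)(1\,i)$. So the upper bounds follow from \eqref{eq:length}.

For large $d$, Example~\ref{ex:circle} in the Appendix gives a copula which is invariant under $(1\,2\cdots d)$ and satisfies $\delta(C)\ge\eps$ and $|(i\,j)|_C\le K_\eps|i-j|/d^2$. This proves all four lower bounds.
\end{proof}

For fixed $\eps$, a pair with loss of optimal order is easy to find, because almost every pair has it.

\begin{theorem}\label{thm:random}
For each $\eps\in(0,\frac14]$ there is $K_\eps$ such that two independent uniform permutations $\alpha,\beta\in S_d$ satisfy $\kappa(\{\alpha,\beta\},\eps)\le K_\eps\log d$ with probability tending to $1$ as $d\to\infty$.
\end{theorem}
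\begin{proof}
We use the following result of \citet{FJRST}. Fix $r$, and consider the walk on $r$-tuples of distinct elements of $[d]$ which applies one of $\alpha^{\pm1},\beta^{\pm1}$ at random. With probability tending to $1$, its second largest eigenvalue is at most a constant $\lambda_r<1$.

Assume this event, and let $W$ be a product of $t$ independent uniform letters from the list consisting of $\alpha^{\pm1},\beta^{\pm1}$ and four copies of $\id$. Then $W$ maps one given $r$-tuple to another with a probability within $(\frac{1+\lambda_r}2)^t$ of the uniform value. Choose $t=O_r(\log d)$ so that this error is at most $d^{-4r}$.

We continue by inclusion and exclusion, as \citet{EGLNV} do for product measures. Let $M:=\lceil32/\eps\rceil$ and choose $r$ with $(2M)^r/r!\le\eps/32$. For a board $F$ let $N(\pi):=|\{i:(i,\pi(i))\in F\}|$. The Bonferroni inequalities give
\[
\Bigl|\varphi_F-\sum_{j<r}(-1)^j\binom Nj\Bigr|\le\binom Nr .
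\]
For $j\le r$, the means of $\binom Nj$ under $W$ and under a uniform permutation differ by at most $d^{2r}d^rd^{-4r}=d^{-r}$. If $|F|\le Md$ and $d\ge2r$, the uniform mean of $\binom Nr$ is at most $(2M)^r/r!$. For such boards and large $d$, the two means of $\varphi_F$ thus differ by at most $\eps/8$.

If $|F|=Md$, then under a uniform permutation $N$ has mean $M$ and variance at most $M+M^2/(d-1)$. For $d>M$, Chebyshev's inequality bounds the uniform mean of $\varphi_F$ by $2/M\le\eps/16$. Every larger board contains one of this size, so both of its means lie in $[0,\eps/4]$.

Lemma~\ref{lem:avg} now gives $\delta(C)\le2t\,\delta_{\{\alpha,\beta\}}(C)+\eps/2$ for all $C$. Hence the loss is at most $4t$.
\end{proof}

By Theorem~\ref{thm:main}, polynomially many permutations give a bounded loss for fixed $\eps$. For small $\eps$ we can say how far this bound can be lowered. The threshold is $2$.

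\begin{theorem}\label{thm:factor}
Let $d\ge4$, $0<\eps\le\frac1{20}$ and $0<\gamma<1$.
\begin{enumerate}
\item[(a)] Some $G$ with $|G|\le K(\gamma\eps)^{-2}d\log d$ satisfies $\kappa(G,\eps)\le2+\gamma$.
\item[(b)] If $\kappa(G,\eps)\le2-\gamma$, then $|G|\ge\frac1{10}\exp(\gamma^2d/3200)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The board $F(\bm x,\bm u)$ depends only on the ranks of the $2d$ coordinates, so there are at most $(2d)^{2d}$ such boards. Let $\xi:=\gamma\eps/6$. By Hoeffding's inequality, $m$ independent uniform permutations fail the hypothesis of Lemma~\ref{lem:avg} for $H=S_d$ with probability at most $2(2d)^{2d}e^{-2m\xi^2}$. This is less than $1$ for some $m$ of the stated size. If $\delta(C)\ge\eps$, the lemma gives $(1-\gamma/3)\delta(C)\le2\delta_G(C)$, and $2/(1-\gamma/3)\le2+\gamma$.

(b) Put $b:=\gamma/40$ and assume $10|G|<e^{b^2d/2}$. Choose $\bm v,\bm w\in\{-1,1\}^d$ independently and uniformly. Each of the $2|G|+3$ scalar products
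\begin{equation}\label{eq:scalar}
\bm v\cdot\bm1,\quad\bm w\cdot\bm1,\quad\bm v\cdot\bm w,\quad
\bm v\cdot\bm w_{\pi^{-1}},\quad\bm w\cdot\bm v_{\pi^{-1}}\qquad(\pi\in G)
\end{equation}
is a sum of $d$ independent signs. It exceeds $bd$ in modulus with probability at most $2e^{-b^2d/2}$. So for some $\bm v,\bm w$ none of them does. Example~\ref{ex:two} then gives a copula with $\delta(C)>\frac1{20}$ and
\[
\frac{\delta(C)}{\delta_G(C)}\ge\frac{2(1-3b)}{1+7b}\ge2-20b>2-\gamma.\qedhere
\]
\end{proof}

\appendix
\section{Examples}
It remains to construct the copulas used in Theorems~\ref{thm:usual} and \ref{thm:factor}.

\begin{example}\label{ex:circle}
Given $\eps<1$, fix $b\in(0,\frac14)$ with $1-3b-e^{-1/b}>\eps$. On the circle $\R/\Z$ let $w(x):=b^{-2}\max\{0,b-|x|\}$, where $|x|$ is the distance from $0$. This function has integral $1$, maximum $1/b$ and Lipschitz constant $b^{-2}$.

Let $d\ge b^{-3}$ and $a:=1/(b^2d)$, so that $a\le b$. Let $\lambda$ be the piecewise linear function through $(0,0)$, $(1-a,a)$ and $(1,0)$, and put
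\[
Q_x(u):=u+(1-w(x))\lambda(u).
\]
The two slopes of $Q_x$ are $(1-aw(x))/(1-a)$ and $w(x)$. Both are nonnegative, so $Q_x$ is a distribution function on $[0,1]$. Since $\int_0^1Q_x(u)\,dx=u$, the function
\[
C(\bm u):=\int_0^1\prod_{i=1}^dQ_{x-i/d}(u_i)\,dx
\]
is a copula. Translating $x$ shows that it is invariant under $(1\,2\cdots d)$. A transposition changes only two factors, and $\sup|Q_x-Q_y|\le ab^{-2}|x-y|$. Hence
\[
|(i\,j)|_C\le\frac{2|i-j|}{b^4d^2}.
\]

Let $\bm u^T$ have the coordinates $1-a$ on $T\subseteq[d]$ and $1$ elsewhere. Then
\[
C(\bm u^T)=\int_0^1\prod_{i\in T}\bigl(1-aw(x-i/d)\bigr)\,dx .
\]
Put $k:=\lfloor bd\rfloor$. For $T=[k]$ the integrand equals $1$ outside an arc of length $3b$, so $C(\bm u^T)\ge1-3b$. The set $T'=\{\lceil jd/k\rceil:j\in[k]\}$ has the same size. As $d\to\infty$, the Riemann sums $a\sum_{i\in T'}w(x-i/d)$ tend to $1/b$ uniformly in $x$. Thus $C(\bm u^{T'})\le e^{-1/b}+o(1)$, and $\delta(C)\ge\eps$ for large $d$.
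\end{example}

\begin{example}\label{ex:two}
Let $d\ge4$ and $0<b\le\frac1{40}$. Let $\bm v,\bm w\in\{-1,1\}^d$ be such that all numbers in \eqref{eq:scalar} have modulus at most $bd$. Put $I:=[1-\frac2d,1]$, and let $\chi$ be $1$ on the left half of $I$ and $-1$ on the right half.

Choose an ordered pair $(i,j)$ of distinct indices uniformly. Given this pair, let $(U_i,U_j)$ have the density
\[
1+\tfrac12(v_iv_j-w_iw_j)\chi(u_i)\chi(u_j)
\]
with respect to the uniform distribution on $I^2$. Let all other components be uniform on $[0,1-\frac2d]$, independently of each other and of $(U_i,U_j)$. Then every component of $\bm U$ is uniform on $[0,1]$.

Let $y:[0,1]\to[0,1]$ be the symmetric tent function of height $1$ with support $I$, and define
\[
S_{\bm v}(\bm u):=\frac2d\sum_{i=1}^dv_i\,y(u_i),\qquad
P(\bm u):=\prod_{i=1}^d\min\Bigl\{1,\frac{u_i}{1-2/d}\Bigr\},\qquad
\theta:=\frac d{32(d-1)} .
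\]
Given $(i,j)$, the second term of the density contributes $\frac18(v_iv_j-w_iw_j)y(u_i)y(u_j)P(\bm u)$ to the distribution function. Since $v_i^2=w_i^2$, averaging over the pairs shows that the copula of $\bm U$ is
\[
C=C_0+\theta P\,(S_{\bm v}^2-S_{\bm w}^2),
\]
where $C_0$ is exchangeable.

Write $z_i:=2y(u_i)-1\in[-1,1]$, so that $S_{\bm v}=(\bm v\cdot\bm z+\bm v\cdot\bm1)/d$. Let $\bm p,\bm p'$ be sign vectors for which $|\bm p\cdot\bm1|$, $|\bm p'\cdot\bm1|$ and $|\bm p\cdot\bm p'|$ are at most $bd$. The largest eigenvalue of their Gram matrix is at most $(1+b)d$. Hence $(\bm p\cdot\bm z)^2+(\bm p'\cdot\bm z)^2\le(1+b)d^2$, which gives $S_{\bm p}^2+S_{\bm p'}^2\le1+7b$. For $\pi\in G$ we have
\[
C(\bm u)-C(\bm u_\pi)=\theta P(\bm u)\Bigl[\bigl(S_{\bm v}^2+S_{\bm w_{\pi^{-1}}}^2\bigr)-\bigl(S_{\bm w}^2+S_{\bm v_{\pi^{-1}}}^2\bigr)\Bigr](\bm u),
\]
and therefore $\delta_G(C)\le(1+7b)\theta$.

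Finally, let $k$ be the smaller of the sizes of $\{i:v_i=1\}$ and $\{i:w_i=1\}$. Both sizes lie between $(1-b)d/2$ and $(1+b)d/2$. Let $\bm u$ equal $1-\frac1d$ on $k$ elements of the first set and $1$ elsewhere. Then $P(\bm u)=1$ and $S_{\bm v}(\bm u)\ge1-b$. Using the whole first set would give $\bm z=\bm v$ and $|S_{\bm w}|\le2b$. At most $bd$ of its elements were omitted, so $|S_{\bm w}(\bm u)|\le4b$. The same construction with the second set gives a permutation of $\bm u$ at which $\bm v$ and $\bm w$ have exchanged roles. Consequently
\[
\delta(C)\ge2\theta\bigl((1-b)^2-16b^2\bigr)\ge2\theta(1-3b)>\tfrac1{20}.
\]
\end{example}

\end{document}
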